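\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\der}{\Longrightarrow}
\newcommand{\suf}{\rightsquigarrow}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\title{A Short Proof of the Coding Capacity of Reverse-Complement and Palindromic Duplication-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider codes over a fixed alphabet that correct an unlimited number of reverse-complement duplications, or of palindromic duplications, of one fixed length $k$. Yohananov and Schwartz proved that for $k\geq 2$ the size of such a code is bounded independently of its length, so the coding capacity is $0$. We give a short, self-contained proof of their theorem, with the same bound. It uses a single lemma: duplications of length $k\geq 2$ can simulate the deletion of two adjacent letters anywhere after the first $k-1$, at the price of an extra prefix. We also recover the optimal codes for $k=1$.
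\end{abstract}

\section{Introduction}

Data can be written into the DNA of living cells and later read back~\cite{ShiNivMacChu17}. In the meantime the cells divide, and their DNA mutates. One kind of mutation is a \emph{duplication}, which places a copy of a segment directly after that segment. The copy is exact in a \emph{tandem} duplication, and is written backwards in a \emph{palindromic} duplication. In a \emph{reverse-complement} duplication it is written backwards with the bases exchanged according to $\mathsf{A}\leftrightarrow\mathsf{T}$ and $\mathsf{C}\leftrightarrow\mathsf{G}$. Applied to the segment $\mathsf{ATC}$ of $\mathsf{GATCAG}$, the last two types give, respectively,
\[
\mathsf{GATC\underline{CTA}AG} \qquad\text{and}\qquad \mathsf{GATC\underline{GAT}AG}.
\]

String-duplication systems were studied in~\cite{FarSchBru16}, and optimal codes for an unlimited number of tandem duplications of a fixed length were found in~\cite{JaiFarSchBru17}. Codes for a single palindromic duplication appear in~\cite{LenWacYaa19}, and for a single reverse-complement duplication of odd length in~\cite{BenSch22}. Recent work treats long disjoint duplications~\cite{SunGe26} and a prescribed number of duplications~\cite{SunGe26,Zab26}.

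For an unlimited number of reverse-complement or palindromic duplications of length $k$, the coding capacity was determined by Yohananov and Schwartz~\cite{YohSch25} (see Table~\ref{tab:summary}). Their main theorem concerns $k\geq 2$. Cut two strings into blocks of length $k$. If the same blocks occur in both, and their first occurrences come in the same order, then duplications can turn the two strings into the same string~\cite[Theorem~12]{YohSch25}. Consequently, codes have bounded size.

The proof in~\cite{YohSch25}, the only one we know of, has to cope with the fact that duplications break blocks apart. It follows the scattered letters of a block by means of \emph{properly spaced} subsequences, whose definition depends on the parity of $k$. It shows that these survive duplications, and then reassembles the block, separately for even and odd $k$, by iterating a letter-pushing lemma from~\cite{BenSch22}. An iteration with five cases completes the argument.

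In this paper we avoid following the letters at all. We show that if an extra prefix is ignored, then \emph{duplications can delete} (Lemma~\ref{lem:delete}). In particular they can undo earlier duplications, so it does not matter how a block was broken. The lemma has a proof of a few lines, because deleting two letters reduces to deleting several pairs of letters one position further to the left. The theorem then follows by an induction with two cases. No subsequence invariant, parity distinction, or outside result is needed.

Several ingredients are borrowed. The results themselves, the signature and the summary, the matching of strings block by block, and the closing step~\eqref{eq:join} come from~\cite{YohSch25}. The two duplications in~\eqref{eq:two} are those that Ben-Tolila and Schwartz use to push a letter~\cite[Lemma~2]{BenSch22}. Producing a prescribed suffix from right to left goes back to~\cite[Lemma~9]{FarSchBru16}, which implies the palindromic case of Lemma~\ref{lem:delete}, and to~\cite[Theorem~3]{BenSch22}. Our contribution is the deletion statement with its recursive proof, and its use to run derivations backwards.

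Section~\ref{sec:pre} fixes notation covering both duplication types. Section~\ref{sec:one} treats $k=1$, for completeness. Section~\ref{sec:long}, which is independent of it, proves the main theorem. Section~\ref{sec:conc} contains closing remarks.

\begin{table}[t]
\centering
\caption{The coding capacity for an unlimited number of duplications of length $k$ over $q$ letters, due to~\cite{YohSch25} (the third row to~\cite{JaiFarSchBru17}), and where it is proved here.}
\label{tab:summary}
\medskip
\begin{tabular}{lcccl}
\toprule
Type & $k$ & $q$ & $R_q(*)_k$ & Location\\
\midrule
Reverse complement & $1$ & $2$ & $0$ & Corollary~\ref{cor:one}\\
Reverse complement & $1$ & even, $\geq 4$ & $\log_q(q-2)$ & Corollary~\ref{cor:one}\\
Palindromic & $1$ & $\geq 2$ & $\log_q(q-1)$ & Corollary~\ref{cor:one}\\
\midrule
Reverse complement & $\geq 2$ & even, $\geq 2$ & $0$ & Corollary~\ref{cor:long}\\
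Palindromic & $\geq 2$ & $\geq 2$ & $0$ & Corollary~\ref{cor:long}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:pre}

Our alphabet is $\Z_q$, with $q\geq 2$. We write $\Z_q^*$ for the set of finite strings, $\abs{x}$ for the length of $x$, and $x^m$ for $m$ consecutive copies of $x$. A \emph{factor} of a string is a contiguous substring.

Fix a map $a\mapsto\ol{a}$ on $\Z_q$ with $\ol{\ol{a}}=a$. In the \emph{reverse-complement channel} this map has no fixed points, which forces $q$ to be even. In the \emph{palindromic channel} it is the identity, and $q$ is arbitrary. As in~\cite{SunGe26,Zab26}, this lets one argument serve both channels, and every statement below applies to both. For $v=v_0v_1\dots v_{m-1}$ put
\[
\wt{v}=\ol{v_{m-1}}\dots\ol{v_1}\,\ol{v_0}.
\]
Applying this operation twice returns $v$.

Fix $k\geq 1$. \emph{Duplicating} a factor $v$ of length $k$ is the step
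\[
uvw\der uv\wt{v}w \qquad (u,w\in\Z_q^*).
\]
We write $x\der^t y$ if $t$ such steps lead from $x$ to $y$, and $x\der^* y$ if this holds for some $t\geq 0$. In that case $y$ is a \emph{descendant} of $x$. Derivations remain valid inside longer strings: $x\der^* y$ implies $uxw\der^* uyw$.

\begin{definition}
A code $C\subseteq\Z_q^n$ \emph{corrects any number of duplications of length $k$} if no two distinct codewords have a common descendant. Let $A_q(n;*)_k$ be the maximum of $\abs{C}$ over these codes. The \emph{coding capacity} is
\[
R_q(*)_k=\limsup_{n\to\infty}\frac{1}{n}\log_q A_q(n;*)_k.
\]
\end{definition}

\section{Duplication of Length $k=1$}
\label{sec:one}

A \emph{run} is a maximal non-empty factor whose letters all lie in one set $\{a,\ol{a}\}$. Every string splits uniquely into runs, and its \emph{signature} is the string formed by their first letters.

\begin{example}
Let $q=4$, $\ol{0}=3$, and $\ol{1}=2$. The string $330120$ splits as $330|12|0$, so its signature is $310$.
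\end{example}

\begin{theorem}[{cf.~\cite[Theorems~2 and~5]{YohSch25}}]
\label{th:one}
For $k=1$, two strings have a common descendant if and only if their signatures are equal.
\end{theorem}

\begin{proof}
A duplication lengthens one run and keeps its first letter. Hence it preserves the signature, and the condition is necessary.

For sufficiency, consider a run that starts with $a$ and has length at most $m$. If a letter $b$ is followed within the run by a letter other than $\ol{b}$, then the pair is $bb$, and one duplication turns it into $b\ol{b}b$. Doing so for all such pairs turns the run into a prefix of $(a\ol{a})^m$. Repeated duplication of the last letter then completes it to $(a\ol{a})^m$. Thus, all strings of length at most $m$ with signature $a_0\dots a_{\ell-1}$ have the descendant $(a_0\ol{a_0})^m\dots(a_{\ell-1}\ol{a_{\ell-1}})^m$.
\end{proof}

\begin{corollary}[\cite{JaiFarSchBru17,YohSch25}]
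\label{cor:one}
Let $d=2$ in the reverse-complement channel and $d=1$ in the palindromic channel. For all $n\geq 1$, with the convention $0^0=1$,
\[
A_q(n;*)_1=q\sum_{i=0}^{n-1}(q-d)^i,
\qquad\text{and hence}\qquad
R_q(*)_1=\log_q\max\{q-d,1\}.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{th:one}, choosing one string of length $n$ for each possible signature gives an optimal code. Such a signature has the form $a_0\dots a_{\ell-1}$, with $1\leq\ell\leq n$ and $a_{i+1}\notin\{a_i,\ol{a_i}\}$. Every string of this form does occur as a signature, as we see by repeating its last letter up to length $n$. There are $q(q-d)^{\ell-1}$ of them for each $\ell$.
\end{proof}

\section{Duplication of Length $k\geq 2$}
\label{sec:long}

We write $x\suf y$ if some descendant of $x$ ends with $y$. This relation is transitive, since $x\der^* py$ and $y\der^* p'z$ give $x\der^* pp'z$. In this sense, duplications can delete.

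\begin{lemma}
\label{lem:delete}
Let $k\geq 2$ and $x,w,y\in\Z_q^*$, with $\abs{x}\geq k-1$ and $\abs{w}\in\{2,k\}$. Then
\[
xwy\suf xy.
\]
\end{lemma}

\begin{proof}
First let $w=bc$ consist of two letters. We use induction on $\abs{x}$, for all $b$, $c$, and $y$ at once. Let $u$ consist of the last $k-1$ letters of $x$. Duplicating $ub$ and then $\wt{u}c$ gives
\begin{equation}
\label{eq:two}
x\,bc\,y\;\der\; x\,b\,\underline{\ol{b}\,\wt{u}}\,c\,y\;\der\; x\,b\,\ol{b}\,\wt{u}\,c\,\underline{\ol{c}\,u}\,y,
\end{equation}
with the insertions underlined. If $\abs{x}=k-1$, then $u=x$, so the result ends with $xy$.

Otherwise write $x=x'a$, where $a$ is a letter and $\abs{x'}\geq k-1$. Since $k\geq 2$, the string $u$ also ends with $a$. The result of~\eqref{eq:two} is therefore $x's\,ay$ for a string $s$ of length $2k+2$. Applying the induction hypothesis for $x'$ a total of $k+1$ times removes $s$, two letters at a time, and leaves $x'ay=xy$.

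Finally, if $\abs{w}=k$, then $xwy\der xw\wt{w}y$, and we remove the $2k$ letters of $w\wt{w}$ two at a time.
\end{proof}

\begin{example}
In the palindromic channel with $q=4$ and $k=2$, the proof obtains $0123\suf 01$ from the derivation
\[
0123\;\der^2\;0|12|21|33|1\;\der^6\;0|110220|220110|330330|1.
\]
Here $s=122133$, and the bars mark its three pairs and what becomes of them.
\end{example}

We now recall the summary of a string, and prove the main theorem.

\begin{definition}[\cite{YohSch25}]
A string $x$ whose length is a multiple of $k$ splits into consecutive factors of length $k$, called its \emph{blocks}. A block is a \emph{repeat} if it equals an earlier block. The \emph{summary} $\Phi(x)$ is what remains of $x$ when all repeats are erased.
\end{definition}

\begin{theorem}[{cf.~\cite[Theorem~12]{YohSch25}}]
\label{th:long}
Let $k\geq 2$, and let $x,y\in\Z_q^*$ have lengths divisible by $k$. If $\Phi(x)=\Phi(y)$, then $rx$ and $ry$ have a common descendant for every $r\in\Z_q^*$.
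\end{theorem}

\begin{proof}
It suffices to find a common descendant of $x$ and $y$, and prepend $r$. We use induction on $\abs{x}+\abs{y}$. If one of the strings is empty, then so is the other, and we are done. Assume both are non-empty.

\textbf{Case 1:} Neither string ends with a repeat. Then both end with the last block $v$ of their common summary, say $x=x'v$ and $y=y'v$, and $\Phi(x')=\Phi(y')$. By induction $x'$ and $y'$ have a common descendant, to which we append $v$.

\textbf{Case 2:} One of the strings ends with a repeat. By symmetry, let $x=x'v$, where $v$ is also a block of $x'$. Then $\Phi(x')=\Phi(y)$, so by induction $x'$ and $y$ have a common descendant $z$. Each duplication in $x'\der^* z$ inserts $k$ letters after at least $k$ others. Lemma~\ref{lem:delete} therefore undoes these duplications, from last to first. It also deletes, one by one, the blocks of $x'$ that follow the block $v$. Hence
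\[
z\suf x'\suf v,
\]
that is, $z\der^* pv$ for some string $p$. A common descendant of $x$ and $y$ is now given by
\begin{equation}
\label{eq:join}
\begin{aligned}
x&\der^* zv\der^* pvv\der pv\wt{v}v,\\
y&\der^* z\der^* pv\der pv\wt{v}\der pv\wt{v}v.
\end{aligned}
\end{equation}
This completes the induction.
\end{proof}

\begin{corollary}[{cf.~\cite[Corollaries~13 and~16]{YohSch25}}]
\label{cor:long}
Let $k\geq 2$, $n\geq 1$, and $q\geq 2$, with $q$ even in the reverse-complement channel. In both channels,
\[
A_q(n;*)_k\leq q^{k-1}\cdot\frac{q^{kq^k+k}-1}{q^k-1},
\qquad\text{and hence}\qquad
R_q(*)_k=0.
\]
\end{corollary}

\begin{proof}
Write each codeword as $rx$ with $\abs{r}=n\bmod k$. By Theorem~\ref{th:long}, distinct codewords give distinct pairs $(r,\Phi(x))$. A summary has at most $q^k$ blocks, so there are at most $q^{k-1}\sum_{\ell=0}^{q^k}q^{k\ell}$ such pairs. This is the stated bound, and it does not depend on $n$.
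\end{proof}

\section{Conclusion}
\label{sec:conc}

We derived the main theorem of Yohananov and Schwartz, for both channels and all $k\geq 2$, from one fact: up to a prefix, duplications can simulate deletions. The proof also locates the difference between $k=1$ and $k\geq 2$. The assumption $k\geq 2$ is used only to make the string $u$ in~\eqref{eq:two} non-empty, so that a letter can be carried past its neighbors.

We made no attempt to improve the constant in Corollary~\ref{cor:long}. Our argument also uses duplications freely, and does not address codes for a small number of errors, where questions remain. For example, for two duplications of a fixed even length over a fixed alphabet, the bounds of~\cite{Zab26} leave the optimal redundancy between $2\log_q n-O(1)$ and $4\log_q n+O(1)$.

\end{document}
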